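# A Short Proof of the Robustness of Block Preconditioners for Biot's Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorems of Adler, Gaspar, Hu, Rodrigo and Zikatanov on the stabilized two-field discretization of Biot's model. Under their hypotheses, chiefly a weak inf-sup condition and a suitably scaled stabilization, the discrete system is uniformly well-posed and their block diagonal and block triangular preconditioners are robust. Inexact blocks are allowed if they are spectrally equivalent to the exact ones and, in the triangular case, the displacement solver is a uniform contraction. All of these statements follow, with explicit constants, from one polarization identity. We also verify the weak inf-sup condition for mixed boundary conditions. For pure Dirichlet conditions it fails, and we show how the pressure norm can be corrected.

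## 1 Introduction

This note concerns the linear systems produced by Biot's quasi-static consolidation model [4]. On a domain $\Omega\subset\mathbb R^d$, $d=2,3$, the displacement $u$ and the pore pressure $p$ satisfy

$$
-\operatorname{div}\big(2\mu\,\varepsilon(u)+\lambda(\operatorname{div}u)I\big)+\alpha\nabla p=g,
\qquad
-\alpha\operatorname{div}\partial_tu+\operatorname{div}(K\nabla p)=f. \tag{1}
$$

Here $\varepsilon(u)$ is the symmetric gradient, $\mu>0$ and $\lambda\ge0$ are constant Lamé coefficients, $\alpha>0$ is the Biot–Willis constant, and $K>0$ is the hydraulic conductivity. A preconditioner is *robust* if its convergence bounds do not depend on these coefficients, the mesh size, or the time step.

For the stabilized elements of [15], Adler, Gaspar, Hu, Rodrigo and Zikatanov [1] establish uniform well-posedness (their Theorem 3) and field-of-values (FOV) bounds for four block triangular preconditioners (their Theorems 4–7). The first proof tunes a test function until a $4\times4$ matrix becomes positive definite. The exact lower triangular preconditioner takes a second computation with another auxiliary parameter, and the remaining three theorems are stated without proof.

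Well-posedness can also be reached through eigenvalue estimates [17] or the abstract stability theorems of [10, 15, 20]; see [7, 12] for poroelasticity. These routes leave the triangular preconditioners to a separate FOV analysis in the manner of [11, 13]. Such analyses appear in [2] for a three-field scheme, in [5] for fractured media, and in [19] for a control-volume method.

We use one estimate for everything. The triangular preconditioners contain a map $\mathcal R$, built from the displacement solver, which also serves as a test function. Two polarizations show that the bilinear form $\mathcal L$ of the system satisfies $\mathcal L(x,\mathcal Rx)\gtrsim\|x\|_X^2$. With an exact solver, this gives the inf-sup condition. With any contractive solver, it is the lower FOV bound for both the lower and the upper triangular preconditioner. There is no parameter to tune, and no abstract stability theorem is invoked.

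The ingredients have precedents. Proving an inf-sup condition with a linear test operator is the T-coercivity method [3], and Lemma 1 below is a Schur complement estimate of the kind used in [1, 17, 20]. The closest relative of Lemma 2 is the strong Lyapunov property of Chen and Wei [6]. They use the same shift of the primal variable, and for linear problems their estimate is a lower FOV bound for the inexact lower triangular preconditioner. Our contribution is the reduction of all five theorems of [1] to the single identity (11).

As in [1], the theorems rest on a weak inf-sup condition for the finite-element pair. We prove this condition for the mixed boundary conditions of [15], which are of the type used in the experiments of [1]. In the spaces $H_0^1(\Omega)^d\times H_0^1(\Omega)$, in which [1] writes the variational problem, both the condition and uniform well-posedness fail as stated. Both are restored by subtracting the mean value in the pressure norm.

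Section 2 fixes the notation and Section 3 contains the proof. Section 4 treats the boundary conditions, and Section 5 concludes.

## 2 Two-Field Formulation

Let $\Omega$ be a bounded, connected Lipschitz polyhedron. Its boundary is split into a fixed part $\Gamma_c$ of positive measure and a remainder $\Gamma_t$. Displacements belong to $V=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_c\}$. We consider two cases:

- *Mixed:* $\Gamma_t$ has positive measure, and pressures vanish on $\Gamma_t$.
- *Clamped:* $\Gamma_t=\emptyset$, and pressures belong to $H_0^1(\Omega)$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|\cdot\|_1$ for the $H^1$ norm. By Korn's inequality,

$$
a(u,v)=2\mu(\varepsilon(u),\varepsilon(v))+\lambda(\operatorname{div}u,\operatorname{div}v)
$$

is an inner product on $V$.

### 2.1 Finite-Element Method

Take a shape-regular family of simplicial meshes that resolve $\Gamma_c$, with maximal diameter $h$. Let $X=V_h\times Q_h$ be the $\mathbb P_1$–$\mathbb P_1$ or the Mini pair. Functions are identified with coefficient vectors, and $\langle\cdot,\cdot\rangle$ is the Euclidean product. For a symmetric positive definite (SPD) matrix $N$, put $(x,y)_N=\langle Nx,y\rangle$ and $\|x\|_N^2=(x,x)_N$.

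A stabilized backward Euler step of length $\tau>0$ has the matrix

$$
\mathcal A=\begin{pmatrix}A&\alpha B^T\\ \alpha B&-C\end{pmatrix}, \tag{2}
$$

where $A$, $B$ and $C$ represent the forms

$$
a(u,v),\qquad -(\operatorname{div}u,q),\qquad \tau(K\nabla p,\nabla q)+\eta h^2(\nabla p,\nabla q).
$$

The stabilization parameter is that of [1]:

$$
\eta=\delta\,\frac{\alpha^2}{\zeta^2},\qquad \zeta^2=\lambda+\frac{2\mu}{d},\qquad \delta>0\text{ fixed}.
$$

We set $\mathcal L(x,y)=\langle\mathcal Ax,y\rangle$ and denote the pressure mass matrix by $M$.

### 2.2 Block Preconditioners

The system is *well-posed* in a norm $\|\cdot\|_X$, with constants $\beta,\gamma>0$, if

$$
|\mathcal L(x,y)|\le\beta\|x\|_X\|y\|_X,
\qquad
\sup_{y\ne0}\frac{\mathcal L(x,y)}{\|y\|_X}\ge\gamma\|x\|_X
\qquad\text{for all }x,y\in X. \tag{3}
$$

This property controls the condition number, and hence MINRES, for norm-equivalent preconditioners [14].

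For GMRES, we say that a matrix $T$ has *FOV bounds* $\Sigma,\Upsilon>0$ in the $N$-inner product if

$$
(Tx,x)_N\ge\Sigma\|x\|_N^2,\qquad \|Tx\|_N\le\Upsilon\|x\|_N\qquad\text{for all }x. \tag{4}
$$

In that case, $m$ steps of GMRES in this inner product reduce the residual norm by at least the factor $(1-\Sigma^2/\Upsilon^2)^{m/2}$ [8].

## 3 Robust Preconditioners for Biot's Model

Throughout this section we assume the weak inf-sup condition of [1]: there are mesh-independent constants $\gamma_B^0>0$ and $\xi^0\ge0$ such that

$$
\sup_{0\ne v\in V_h}\frac{(\operatorname{div}v,q)}{\|v\|_1}\ge\gamma_B^0\|q\|-\xi^0h\|\nabla q\|
\qquad\text{for all }q\in Q_h. \tag{5}
$$

For $x=(u,p)$, the norm of [1] is

$$
\|x\|_X^2=\|u\|_A^2+\|p\|_D^2,\qquad D=C+\frac{\alpha^2}{\zeta^2}M. \tag{6}
$$

Our bounds are expressed through the number

$$
\omega=1+\frac{1+\xi^2/\delta}{\gamma_B^2},
\qquad\text{where}\quad \gamma_B=\frac{\gamma_B^0}{\sqrt d},\quad \xi=\frac{\xi^0}{\sqrt d}.
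$$

It does not depend on $h,\tau,K,\lambda,\mu$ or $\alpha$.

To each pressure $p$ we attach the displacement $z_p=\alpha A^{-1}B^Tp$, so that $a(z_p,v)=-\alpha(\operatorname{div}v,p)$ for all $v\in V_h$. For $x=(u,p)$ and $y=(v,q)$, this gives

$$
\mathcal L(x,y)=a(u,v)+a(z_p,v)+a(u,z_q)-\langle Cp,q\rangle. \tag{7}
$$

**Lemma 1.** *The quantity $E(x)=\|u\|_A^2+\|z_p\|_A^2+\|p\|_C^2$ satisfies $E(x)\le\|x\|_X^2\le\omega E(x)$.*

*Proof.* Since $|\operatorname{div}v|^2\le d\,|\varepsilon(v)|^2\le d\,|\nabla v|^2$ and $\lambda\ge0$, we have

$$
\zeta\|\operatorname{div}v\|\le\|v\|_A\le\sqrt d\,\zeta\|v\|_1 .
$$

Inserting these bounds in $\|z_p\|_A=\alpha\sup_{v}(\operatorname{div}v,p)/\|v\|_A$ and using (5), we obtain

$$
\frac\alpha\zeta\big(\gamma_B\|p\|-\xi h\|\nabla p\|\big)\le\|z_p\|_A\le\frac\alpha\zeta\|p\|. \tag{8}
$$

The right inequality gives $E(x)\le\|x\|_X^2$. The choice of $\eta$ gives $\frac\alpha\zeta h\|\nabla p\|\le\delta^{-1/2}\|p\|_C$. By the left inequality and Cauchy–Schwarz,

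$$
\frac{\alpha^2}{\zeta^2}\|p\|^2\le\frac1{\gamma_B^2}\Big(\|z_p\|_A+\frac{\xi}{\sqrt\delta}\|p\|_C\Big)^2\le(\omega-1)E(x).
$$

Adding $\|u\|_A^2+\|p\|_C^2\le E(x)$ finishes the proof. ∎

Now let $H_u$ be an SPD approximation of $A^{-1}$ such that

$$
\|I-H_uA\|_A\le\rho<1, \tag{9}
$$

and define

$$
\mathcal R=\begin{pmatrix}I&\alpha H_uB^T\\0&-I\end{pmatrix}. \tag{10}
$$

The exact solver $H_u=A^{-1}$ is the case $\rho=0$.

**Lemma 2.** *Under (5) and (9), every $x\in X$ satisfies*

$$
\mathcal L(x,\mathcal Rx)\ge\frac{1-\rho^2}{2\omega}\|x\|_X^2,
\qquad
\|\mathcal Rx\|_X\le(2+\rho)\|x\|_X .
$$

*Proof.* Write $z=z_p$ and $w=H_uAz$. Then $\mathcal Rx=(u+w,-p)$, and $\|z-w\|_A\le\rho\|z\|_A$ by (9). From (7),

$$
\mathcal L(x,\mathcal Rx)=a(u,u+w)+a(z,w)+\|p\|_C^2 .
$$

Apply $2a(r,s)=\|r\|_A^2+\|s\|_A^2-\|r-s\|_A^2$ to both products. The two copies of $\|w\|_A^2$ cancel, leaving

$$
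\boxed{\,2\mathcal L(x,\mathcal Rx)=\|u\|_A^2+\|u+w\|_A^2+\|z\|_A^2-\|z-w\|_A^2+2\|p\|_C^2\,.} \tag{11}
$$

The right side is at least $(1-\rho^2)E(x)$, so Lemma 1 gives the first bound. For the second, $\|\mathcal Rx\|_X\le\|x\|_X+\|w\|_A$, and $\|w\|_A\le(1+\rho)\|z\|_A\le(1+\rho)\|x\|_X$. ∎

**Theorem 1** ([1, Theorem 3]). *Assume (5), and let $\eta=\delta\alpha^2/\zeta^2$ with $\delta>0$. Then (3) holds in the norm (6) with $\beta=2$ and $\gamma=1/(4\omega)$. In particular, $\mathcal A$ is an isomorphism.*

*Proof.* Cauchy–Schwarz on the four terms of (7) gives

$$
|\mathcal L(x,y)|\le\sqrt{2E(x)}\sqrt{2E(y)}\le2\|x\|_X\|y\|_X .
$$

For the inf-sup bound, take $y=\mathcal Rx$ with $H_u=A^{-1}$ and apply Lemma 2 with $\rho=0$. ∎

### 3.1 Block Diagonal Preconditioner

Let $\mathcal M_D=\operatorname{diag}(H_u,H_p)$ have SPD blocks that satisfy, in the sense of quadratic forms,

$$
c_1H_u\le A^{-1}\le c_2H_u,\qquad c_1H_p\le D^{-1}\le c_2H_p, \tag{12}
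$$

with $c_1,c_2>0$. The exact preconditioner $\mathcal B_D=\operatorname{diag}(A^{-1},D^{-1})$ has $c_1=c_2=1$. Inverting (12) gives

$$
c_1\|x\|_X^2\le\|x\|_{\mathcal M_D^{-1}}^2\le c_2\|x\|_X^2. \tag{13}
$$

We have $\|\mathcal M_D\mathcal Ax\|_{\mathcal M_D^{-1}}=\sup_y\mathcal L(x,y)/\|y\|_{\mathcal M_D^{-1}}$. By Theorem 1 and (13), this lies between $\gamma/c_2$ and $\beta/c_1$ times $\|x\|_{\mathcal M_D^{-1}}$. Thus, as in [14], the condition number satisfies

$$
\kappa(\mathcal M_D\mathcal A)\le 8\omega\,c_2/c_1 .
$$

Condition (9) is not required for this bound.

### 3.2 Block Triangular Preconditioners

Following [1], we change the sign of the second equation. Put $\mathcal J=\operatorname{diag}(I,-I)$ and $\widetilde{\mathcal A}=\mathcal J\mathcal A$, and consider

$$
\mathcal M_L=\begin{pmatrix}H_u^{-1}&0\\-\alpha B&H_p^{-1}\end{pmatrix}^{-1},
\qquad
\mathcal M_U=\begin{pmatrix}H_u^{-1}&\alpha B^T\\0&H_p^{-1}\end{pmatrix}^{-1}.
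$$

The choice $H_u=A^{-1}$, $H_p=D^{-1}$ yields the exact versions $\mathcal B_L$ and $\mathcal B_U$.

**Theorem 2** ([1, Theorems 4–7]). *In addition to the hypotheses of Theorem 1, assume (9) and (12). Then $\mathcal M_L\widetilde{\mathcal A}$ in the $\mathcal M_D^{-1}$-inner product, and $\widetilde{\mathcal A}\mathcal M_U$ in the $\mathcal M_D$-inner product, both have the FOV bounds*

$$
\Sigma=\frac{1-\rho^2}{2\omega c_2},\qquad \Upsilon=\frac{2(2+\rho)}{c_1}.
$$

*For $\mathcal B_L$ and $\mathcal B_U$, these are $\Sigma=1/(2\omega)$ and $\Upsilon=4$.*

*Proof.* Inverting the two triangular matrices gives

$$
\mathcal M_L=\begin{pmatrix}H_u&0\\ \alpha H_pBH_u&H_p\end{pmatrix}=\mathcal M_D\mathcal R^T\mathcal J,
\qquad
\mathcal M_U=\begin{pmatrix}H_u&-\alpha H_uB^TH_p\\0&H_p\end{pmatrix}=\mathcal R\mathcal J\mathcal M_D .
$$

Substitute $x=\mathcal J\mathcal M_Dx'$ and $y=\mathcal J\mathcal M_Dy'$. This substitution is a bijection with $\|x\|_{\mathcal M_D^{-1}}=\|x'\|_{\mathcal M_D}$. Since $\mathcal J^2=I$ and $\mathcal A$ is symmetric,

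$$
(\mathcal M_L\widetilde{\mathcal A}x,y)_{\mathcal M_D^{-1}}
=\mathcal L(x,\mathcal Ry)
=(\widetilde{\mathcal A}\mathcal M_Uy',x')_{\mathcal M_D}. \tag{14}
$$

By Lemma 2, the bound $\beta=2$, and (13),

$$
\mathcal L(x,\mathcal Rx)\ge\Sigma\|x\|_{\mathcal M_D^{-1}}^2,
\qquad
|\mathcal L(x,\mathcal Ry)|\le\Upsilon\|x\|_{\mathcal M_D^{-1}}\|y\|_{\mathcal M_D^{-1}} .
$$

By (14), these inequalities are (4) for both operators. ∎

**Remark.** The contraction hypothesis (9) has a single role in the coercivity estimate: it makes $\|z\|_A^2$ dominate the only negative term in (11). The pressure solver $H_p$ does not appear in that identity. It affects the result only through the change of norm (13).

## 4 Boundary Conditions

The preconditioners analyzed above are those of [1], where numerical experiments can be found. It remains to examine hypothesis (5). We use Verfürth's argument [18], which relies on two standard facts. Below, $c$ denotes constants that depend only on $\Omega$, $\Gamma_c$ and the shape regularity.

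1. Every $\phi\in L^2(\Omega)$ with zero mean equals $\operatorname{div}v$ for some $v\in H_0^1(\Omega)^d$ with $\|v\|_1\le c\|\phi\|$ [9, Chapter I, Corollary 2.4].
2. The Scott–Zhang operator $I_h$ maps $V$ into the continuous piecewise linear fields in $V$, and $\|I_hv\|_1+h^{-1}\|v-I_hv\|\le c\|v\|_1$ [16].

Let $\bar q$ denote the mean value of $q$ over $\Omega$.

**Proposition 1.** *For both finite-element pairs, (5) holds in the mixed case. In the clamped case, it holds with $\|q-\bar q\|$ in place of $\|q\|$.*

*Proof.* Put $\phi=q$ in the mixed case and $\phi=q-\bar q$ in the clamped case. There is $v\in V$ with $\operatorname{div}v=\phi$ and $\|v\|_1\le c\|\phi\|$. In the clamped case, this is fact 1. In the mixed case, fix $v_0\in V$ with $\int_\Omega\operatorname{div}v_0=1$, apply fact 1 to $\phi-(\int_\Omega\phi)\operatorname{div}v_0$, and add $(\int_\Omega\phi)v_0$ to the result.

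Both choices of $V_h$ contain $I_hv$. Since $v-I_hv=0$ on $\Gamma_c$ and $q=0$ on $\Gamma_t$, integration by parts produces no boundary term. If $s(q)$ is the supremum in (5), then

$$
\|\phi\|^2=(\operatorname{div}v,q)=(\operatorname{div}I_hv,q)-(v-I_hv,\nabla q)\le c\|\phi\|\big(s(q)+h\|\nabla q\|\big).
$$

This proves the claim with $\gamma_B^0=1/c$ and $\xi^0=1$. ∎

In the mixed case, Section 3 therefore applies as written.

In the clamped case, $(\operatorname{div}v,p)=(\operatorname{div}v,p-\bar p)$, so both inequalities in (8) hold with $\|p-\bar p\|$ in place of $\|p\|$. Replace $M$ in (6) by the matrix of the form $(p-\bar p,q-\bar q)$. The matrix $D$ remains SPD because $C$ is, and all results of Section 3 follow by the same proofs. The special role of the mean pressure in clamped problems is known from other formulations [12].

**Remark.** In the clamped case, the original norm does not give uniform well-posedness. On quasi-uniform meshes, let $q_h\in Q_h$ equal $1$ at every interior vertex. It differs from $1$ only on a boundary layer of measure $O(h)$, so

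$$
\|1-q_h\|^2+h^2\|\nabla q_h\|^2=O(h),\qquad \|q_h\|^2\to|\Omega| .
$$

Since $(\operatorname{div}v,q_h)=(\operatorname{div}v,q_h-1)$, condition (5) cannot hold with mesh-independent constants. Now fix $\lambda,\mu,\alpha,\delta$, let $\tau K\le h^2$, and take $x=(0,q_h)$. Then

$$
|\mathcal L(x,y)|\le\Big(\frac\alpha\zeta\|1-q_h\|+\|q_h\|_C\Big)\|y\|_X=O(h^{1/2})\|y\|_X,
$$

while $\|x\|_X$ stays bounded away from zero. Hence $\gamma=O(h^{1/2})$, and hypothesis (5) cannot be dropped from Theorem 1.

## 5 Conclusions

Under the weak inf-sup condition, the results of [1] reduce to one norm equivalence and the identity (11). Uniform well-posedness is the exact-solver case of the estimate that governs the triangular preconditioners, and the lower and upper preconditioners define the same bilinear form (14). The weak inf-sup condition holds for mixed boundary conditions. For clamped ones, the same proof applies once the mean pressure is removed from the mass term.
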